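\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathrm E}
\newcommand{\hz}{\widehat z}
\newcommand{\nscr}{n_{\mathrm{scr}}}
\newcommand{\nsel}{n_{\mathrm{sel}}}

\begin{document}

\title{The Exact Limits of Sure Screening for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical sure screening (GRASS) retains the edges of a Gaussian graphical model provided that each of them has a large marginal correlation. We determine exactly what any procedure can achieve without that proviso. Consider $n$ observations on a graph with $p$ nodes and maximum degree $d$. Under eigenvalue and growth conditions, edges with partial correlation $\rho$ can each be retained with probability $1-p^{-t}$, at false positive rate $p^{-s}$ with $s\le1$, if and only if
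\[
\artanh\rho\ \ge\ \arccosh(p^{s/n})+(d-1)\frac{\log p}{n}+\arccosh(p^{t/n}),
\]
up to $o(1)$ in the exponents $s$ and $t$. The correlations need not be small. We also find the boundary for $s>1$, in terms of separator size, and show that it can jump at $s=1$. This yields the sample sizes for sure screening and for graph selection with their sharp constants. When $d\rho$ is large, screening needs asymptotically half as many observations as selection. The boundary is attained by thresholding a penalized Fisher transform of sample partial correlations. When the middle term is sufficiently small, the screening boundary is attained in $p^{2+o(1)}$ operations.
\end{abstract}

\section{Introduction}

Networks of genes and other large systems are often estimated from far fewer observations than there are variables. A sensible first step is to discard most pairs of variables while keeping those that are directly related. It is then natural to ask how short the resulting list can be, and whether producing it requires less data than finding the graph itself.

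Let $X\sim N_p(0,\Sigma)$ with $\Theta=\Sigma^{-1}$. The partial correlation of $X_a$ and $X_b$ given all other variables is $\rho_{ab}=-\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}$. The edge set $\cE$ consists of the unordered pairs with $\rho_{ab}\ne0$, and we write
\[
\cE_\rho=\{(a,b):|\rho_{ab}|\ge\rho\}
\]
for the edges of strength at least $\rho$. The aim of \emph{sure screening} is a small set $\hE$ that contains $\cE_\rho$. The aim of \emph{selection} is a set with $\cE_\rho\subseteq\hE\subseteq\cE$. We allow edges weaker than $\rho$ to be present.

\citet{luo2014} carried the sure screening idea of \citet{fan2008} over to this model. Their procedure, GRASS, thresholds marginal correlations, and they prove sure screening, a bound on the size of each estimated neighbourhood, and control of the false positive rate. \citet{xie2022} extend it to transelliptical models, and \citet{hero2011} describe the number of false discoveries made by correlation screening. The guarantee for GRASS assumes that every edge has a large marginal correlation, and this can fail with three variables. If $X_1,X_2,\epsilon$ are independent standard normal variables and $X_3=X_1+X_2+\epsilon$, then $\rho_{12}=-1/2$ although $X_1$ and $X_2$ are independent. Two questions are therefore left open. Can any procedure do better than GRASS when its assumption holds? And what is the price of dropping the assumption?

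Earlier work gives the order of magnitude of the answer. For maximum degree $d$ and bounded spectrum, \citet{ren2015} estimate all entries of $\Theta$ with error $O(d\log p/n+\sqrt{\log p/n})$, and show that the first term is unavoidable. Their upper and lower bounds differ by unspecified constants. \citet{liu2013} controls the false discovery rate in a regime where the first term is negligible. For graphs with no weak edges, \citet{wang2010} and \citet{misra2020} give necessary and sufficient sample sizes, which again do not match. Such results cannot answer our questions, because a constant factor in $n$ can separate a list of nearly $p^2$ pairs from a list with no false positives. Sharp constants are known in related problems, including variable selection with a sparse Gram matrix \citep{jin2014} and the matching of shuffled Gaussian views with known covariance \citep{wanghu2026}.

In this paper we find the minimax trade-off between false positives and false negatives in closed form. On the scale of Fisher's transform it is a sum of three terms. One term is set by the false positive rate and one by the false negative rate. The third charges exactly $\log p/n$ for each variable on which one may have to condition. The eigenvalue bounds do not appear in the answer. It follows that GRASS is optimal under its own assumption, that removing the assumption shifts the boundary by $(d-1)\log p/n$, and that selection needs up to twice as many observations as screening. To our knowledge, the sharp constant of the degree term was not previously known for either task.

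Our procedure searches over small conditioning sets, as do those of \citet{kalisch2007} and \citet{anandkumar2012}. It differs in taking a maximum as well as a minimum, and in using a penalty like that of the extended BIC \citep{chen2008}. That such a search can cost order $k\log p/n$ for sets of size $k$, rather than $\sqrt{k\log p/n}$, was shown for regression coefficients in nearly orthogonal designs by \citet{bachoc2018}. We obtain the exact cost, for correlated variables. Our lower bound hides a set of neighbours among irrelevant variables, as in \citet{ren2015}. We make that construction exact with the soft covering method of information theory \citep{wyner1975,cuff2013}, applied one variable at a time as in sparse regression codes \citep{venkataramanan2014}.

Section~\ref{sec:method} defines the procedure, and Section~\ref{sec:theory} gives its guarantees and the matching lower bound. Section~\ref{sec:grass} returns to GRASS and to computation. Section~\ref{sec:n} derives the sample sizes for screening and selection, and Section~\ref{sec:disc} discusses what remains open.

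\section{Conditional Graphical Screening}\label{sec:method}

We observe $n$ independent draws of $X$. The variances are unknown. For a positive definite $2\times2$ matrix $C$, let
\[
\zeta(C)=\artanh\big(C_{12}/\sqrt{C_{11}C_{22}}\big).
\]
Fix a pair $(a,b)$ and a set $B$ of other nodes. Let $C_B$ be the covariance matrix of $(X_a,X_b)$ given $X_B$. Let $W_B$ be the matrix of residual sums of squares and products when data columns $a$ and $b$ are regressed on the columns in $B$. Then $z_{ab}(B)=\zeta(C_B)$ and $\hz_{ab}(B)=\zeta(W_B)$ are the Fisher transforms of the population and sample partial correlations given $B$.

Throughout, $\lambda=(\log p)/n$. For an integer $k\ge0$ and a threshold $\gamma$, define
\begin{align}
T_{ab}&=\max_{|A|\le k}\ \min_{|B|\le k}\ \Big\{|\hz_{ab}(A\cup B)|-\lambda|A|+\lambda|B|\Big\},\label{eq:T}\\
\hE_\gamma&=\{(a,b):T_{ab}>\gamma\},\qquad \hE_{a,\gamma}=\{b\ne a:T_{ab}>\gamma\},
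\end{align}
where $A$ and $B$ avoid $a$ and $b$. We call this \emph{conditional graphical screening}. The set $A$ is chosen to expose an edge, and $B$ to explain it away. Each pays $\lambda$ per variable, which is the amount by which the best of $p$ irrelevant variables can move $\hz_{ab}$. For $k=0$ the procedure is GRASS applied to standardized columns.

The results are expressed through three functions:
\begin{align}
w(x)&=\arccosh(p^{x/n})=\arccosh(e^{x\lambda}),\nonumber\\
\gamma(s)&=\begin{cases}w(s),&0<s\le1,\\ \max\{w(s),\ k\lambda+w(s-1)\},&s>1,\end{cases}\nonumber\\
\psi(s,t)&=\gamma(s)+k\lambda+w(t).\label{eq:psi}
\end{align}
We will show that $\gamma(s)$ is the threshold that allows $p^{2-s}$ false positives. At that level, $\psi(s,t)$ is the smallest edge strength, on Fisher's scale, for which any procedure can guarantee a miss probability of $p^{-t}$.

\section{Theoretical Properties}\label{sec:theory}

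All limits are as $p\to\infty$. The quantities $n,k,K,\rho$ may depend on $p$, the exponents $s,t$ are fixed, and error terms are uniform over models and pairs. Every proof is given in the Appendix.

Let $S_{ab}$ be a smallest set of nodes, other than $a$ and $b$, that meets every path of length at least two from $a$ to $b$. Put $k_{ab}=|S_{ab}|$.

\begin{assumption}\label{a1}
$\Sigma$ belongs to the class $\cM(k,K)$ of covariance matrices such that $k_{ab}\le k$ for all pairs and the correlation matrix has its eigenvalues in $[1/K,K]$.
\end{assumption}

If the maximum degree is $d$, then $k_{ab}\le d$ for every pair and $k_{ab}\le d-1$ for every edge. Hubs are also allowed: every forest has $k\le1$.

\begin{assumption}\label{a2}
$(k+1)\log p=O(n)$ and $(k+1)\log(K\log p)=o(\log p)$.
\end{assumption}

\citet{luo2014} take $\log p\asymp n^\xi$ and let the largest eigenvalue grow polynomially in $n$. With that scaling and $K$ polynomial in $n$, Assumption~\ref{a2} admits every $k$ that is both $O(n^{1-\xi})$ and $o(n^\xi/\log n)$. Larger degrees are treated in Section~\ref{sec:n}.

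Our first result says that, once the penalty is paid, the worst error over all conditioning sets has the same tail exponent as the error of a single sample correlation. Put
\[
D_{ab}(S)=\max_{|B|\le k}\Big\{|\hz_{ab}(S\cup B)-z_{ab}(S\cup B)|-\lambda|B|\Big\}.
\]

\begin{theorem}\label{thm:dev}
Suppose that Assumption~\ref{a2} and the eigenvalue bound of Assumption~\ref{a1} hold. For every $t>0$ and every nonrandom $S$ with $|S|\le k$,
\[
P\big(D_{ab}(S)\ge w(t)\big)\le p^{-t+o(1)}.
\]
\end{theorem}

Theorem~\ref{thm:dev} gives the sure screening property with no condition on marginal correlations.

\begin{theorem}\label{thm:sure}
Under Assumptions~\ref{a1}--\ref{a2}, let $t>0$ and $\gamma\ge0$. If $\artanh|\rho_{ab}|\ge\gamma+k_{ab}\lambda+w(t)$, then
\[
P\big((a,b)\notin\hE_\gamma\big)\le p^{-t+o(1)}.
\]
If $\artanh\rho\ge\psi(s,t)$, then $P(\cE_\rho\subseteq\hE_{\gamma(s)})\ge1-p^{1-t+o(1)}$.
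\end{theorem}

The next theorem bounds the number of false positives and the size of each neighbourhood.

\begin{theorem}\label{thm:size}
Under Assumptions~\ref{a1}--\ref{a2}, for every $s>0$,
\[
\E\,|\hE_{\gamma(s)}\setminus\cE|\le p^{2-s+o(1)}.
\]
If also $s\le1$ and $(k+1)\log n=o(\log p)$, then $\E\,|\hE_{a,\gamma(s)}|\le p^{1-s+o(1)}$ for every node $a$. This second bound does not require the condition $k_{ab}\le k$.
\end{theorem}

We now show that Theorems~\ref{thm:sure} and \ref{thm:size} cannot be improved by any procedure, whatever its computational cost. Let $\cM_0(k)$ consist of the models in $\cM(k,K_0)$ whose connected components have at most $k+2$ nodes. Here $K_0$ is a sufficiently large constant, depending only on $t$ and on the bound for $(k+1)\lambda$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{a2} hold, let $0<s_0<s\le2$ and $t\ge0$, and suppose that $\artanh\rho\le\psi(s_0,t)$. Let $\hE$ be any estimator, possibly randomized.
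\begin{enumerate}
\item[(a)] If $\E|\hE\setminus\cE|\le p^{2-s}$ throughout $\cM_0(k)$, then there are a model in $\cM_0(k)$ and an edge $(a,b)\in\cE_\rho$ such that
\[
P\big((a,b)\notin\hE\big)\ge p^{-t-o(1)}.
\]
For $t=0$ this probability tends to one.
\item[(b)] If $t<1$, then
\[
\inf_{\Sigma\in\cM_0(k)}P\big(\cE_\rho\subseteq\hE\ \text{ and }\ |\hE\setminus\cE|\le p^{2-s}\big)\to0.
\]
\end{enumerate}
\end{theorem}

Thus $\artanh\rho=\psi(s,t)$ is the exact boundary over $\cM(k,K)$ for $0<s\le2$, and it is the same for every admissible $K\ge K_0$.

The formula in the abstract, for maximum degree $d$ and $s\le1$, follows as well. For sufficiency, run \eqref{eq:T} with $k=d$ and use $k_{ab}\le d-1$ in Theorem~\ref{thm:sure}. For necessity, note that the models in $\cM_0(d-1)$ have degree at most $d$.

When $k\lambda>w(1)$, the boundary jumps at $s=1$. The reason is that a non-edge with $k$ undetectable common neighbours can imitate a correlation of size $k\lambda$. Only $p^{1+o(1)}$ pairs can be of this kind, so a screening procedure can afford to keep all of them. A procedure allowed only $p^{1-\varepsilon}$ false positives cannot.

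\section{Connection with GRASS}\label{sec:grass}

Suppose, as \citet{luo2014} do, that the edges to be retained have \emph{marginal} correlation at least $\rho$ in absolute value. Keep the eigenvalue bound, and let $s\le1$ and $\log(nK)=o(\log p)$. Theorems~\ref{thm:dev} and \ref{thm:size} with $k=0$ show that standardized GRASS, with correlation threshold $\tanh w(s)$, attains the exponents $(s,t)$ once
\[
\artanh\rho\ge w(s)+w(t).
\]
In $\cM_0(0)$ marginal and partial correlations coincide, so by Theorem~\ref{thm:lower} no procedure does better. Hence GRASS is minimax optimal under its own assumption, and that assumption is worth exactly $(d-1)\lambda$ on Fisher's scale. Since $w(x)\asymp\sqrt\lambda$, it does not affect the exponents at all when $d=o(\sqrt{n/\log p})$.

Computing \eqref{eq:T} directly takes of order $p^{2k+2}$ small regressions, whereas GRASS is quadratic in $p$. Under a further restriction, GRASS can itself supply the conditioning sets. Let $\widehat{\mathcal G}$ be the graph of pairs with $|\hz_{ab}(\emptyset)|>2w(t+3)$. Call $A$ \emph{attached} to $(a,b)$ if each of its nodes is joined to $a$ or $b$ by a path of $\widehat{\mathcal G}$ inside $A\cup\{a,b\}$. Define
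\[
T'_{ab}=\max\big\{|\hz_{ab}(A)|-\lambda|A|:\ |A|\le k,\ A\text{ attached to }(a,b)\big\}.
\]
The restriction to connected sets is borrowed from graphlet screening \citep{jin2014}.

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{a1}--\ref{a2} hold, with $(k+1)\log n=o(\log p)$ and $k^2K^2\sqrt\lambda\to0$. Fix $0<s\le1$ and $t>0$. Then the conclusions of Theorems~\ref{thm:sure} and \ref{thm:size}, with $\gamma=w(s)$, hold for $\{(a,b):T'_{ab}>w(s)\}$. With probability tending to one, this set is computed in $p^{2+o(1)}$ operations.
\end{theorem}

\section{Sample Sizes for Screening and Selection}\label{sec:n}

Define $\nscr$ and $\nsel$ as the unique positive real values of $n$ that solve, respectively,
\begin{align}
\artanh\rho&=\psi(1,1)=k\lambda+2w(1),\label{eq:nscr}\\
\artanh\rho&=\psi(2,1)=k\lambda+w(1)+\max\{w(2),\ k\lambda+w(1)\}.\label{eq:nsel}
\end{align}
We consider two settings:
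\begin{enumerate}
\item[(A)] the class is $\cM(k,K)$, and $(k+1)\log(K\log p)=o(\log p)$;
\item[(B)] the class consists of the models in $\cM(k,K)$ with maximum degree at most $k$, where $K$ is fixed, $k\to\infty$ and $(\log\nsel)^2=o(\log p)$.
\end{enumerate}
When $\log p\asymp n^\xi$, setting (B) places no further restriction on how fast the degree grows.

\begin{theorem}\label{thm:n}
Fix $\varepsilon\in(0,1)$, let $\rho$ be bounded away from one, and let $K$ exceed a constant that depends only on $\varepsilon$ and that bound. In either setting, with infima taken over the class, the following hold.
\begin{enumerate}
\item[(a)] If $n\ge(1+\varepsilon)\nscr$, some procedure has $\inf P(\cE_\rho\subseteq\hE,\ |\hE|\le p^{1+o(1)})\to1$.\\
If $n\le(1-\varepsilon)\nscr$, every procedure has $\inf P(\cE_\rho\subseteq\hE,\ |\hE|\le p^{1+\varepsilon/2})\to0$.
\item[(b)] If $n\ge(1+\varepsilon)\nsel$, some procedure has $\inf P(\cE_\rho\subseteq\hE\subseteq\cE)\to1$.\\
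If $n\le(1-\varepsilon)\nsel$, every procedure has $\inf P(\cE_\rho\subseteq\hE\subseteq\cE)\to0$.
\end{enumerate}
\end{theorem}

Since $w(x)\sim\sqrt{2x\lambda}$ as $\lambda\to0$, the two extremes are
\begin{align*}
(k+1)\rho\to0:&\qquad \nscr\sim\frac{8\log p}{\rho^2},&\nsel&\sim\frac{(6+4\sqrt2)\log p}{\rho^2};\\
k\rho\to\infty:&\qquad \nscr\sim\frac{k\log p}{\artanh\rho},&\nsel&\sim\frac{2k\log p}{\artanh\rho}.
\end{align*}
Table~\ref{tab} shows some intermediate values.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\hline
$k$&0&2&10&50\\
\hline
$\nscr/\log p$&27&34&57&155\\
$\nsel/\log p$&39&46&84&266\\
\hline
\end{tabular}
\caption{Rounded solutions of \eqref{eq:nscr} and \eqref{eq:nsel} for $\rho=1/2$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

We have found the exact boundary for screening the edges of a Gaussian graphical model. It identifies what the marginal correlation assumption of GRASS is worth, and it shows that screening saves observations as well as computation.

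The results are asymptotic, and the factors $p^{o(1)}$ may be large for moderate $p$. The lower bound uses unknown variances, and its models may contain edges weaker than $\rho$. If either feature is ruled out in advance, our upper bounds remain valid but may no longer be tight.

We leave two questions open. The first is whether the boundary is unchanged with no eigenvalue bound at all. The second is whether the constant in the term $k\lambda$ can be attained in polynomial time, with an exponent independent of $k$, when that term is not negligible.

\appendix
\section{Appendix}

Since $w'(x)=\lambda/\sqrt{1-e^{-2x\lambda}}$ and $\lambda=O(1)$,
\begin{equation}\label{eq:w}
w(y)-w(x)\asymp\sqrt\lambda\qquad\text{for fixed }0\le x<y.
\end{equation}
A shift of $w(x)$ by $o(\sqrt\lambda)$ therefore changes only the $o(1)$ in an exponent. Our statistics do not depend on the scales of the variables, so in all upper bounds we take $\Sigma$ to be a correlation matrix.

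For positive definite $2\times2$ matrices, let $\Delta(C,C')=\frac12\log(l_1/l_2)$, where $l_1\ge l_2$ are the extreme values of $v^TC'v/v^TCv$. This is symmetric and satisfies the triangle inequality. If $C\preceq C'$, then $l_2\ge1$, and so
\begin{equation}\label{eq:det}
\Delta(C,C')\le\tfrac12\log(\det C'/\det C).
\end{equation}

We begin with three classical facts.

\begin{lemma}\label{lem:facts}
Let $Z$ be an $n\times2$ matrix with independent $N(0,C)$ rows. Let $\Pi$ be an orthogonal projection of rank $j\le n-2$ that is independent of $Z$.
\begin{enumerate}
\item[(a)] $P(\Delta(C,Z^TZ)>u)=(\cosh u)^{-(n-1)}$ for $u\ge0$.
\item[(b)] $G=\frac12\log[\det Z^TZ/\det Z^T(I-\Pi)Z]$ is independent of $Z^TZ$. It is distributed as a sum of independent exponential variables with rates $n-2,\dots,n-j-1$.
\item[(c)] If $Y$ is an $n\times r$ standard normal matrix, then $\|Y^TY/n-I\|\le2\delta+\delta^2$ with probability at least $1-2e^{-x}$, where $\delta=(\sqrt r+\sqrt{2x})/\sqrt n$.
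\end{enumerate}
\end{lemma}

Part (a) is the null law of the bivariate sphericity criterion, which equals $\cosh^{-2}\Delta$. Part (b) is the law of Wilks' criterion, $e^{-G}\sim\mathrm{Beta}(n-j-1,j)$. See \citet[Sections 10.7 and 8.4]{anderson2003}. The independence holds because $G$ depends only on $\Pi$ and $Z(Z^TZ)^{-1/2}$. Part (c) follows from \citet[Theorem II.13]{davidson2001}.

\begin{lemma}\label{lem:lip}
$|\zeta(C)-\zeta(C')|\le\Delta(C,C')$.
\end{lemma}

\begin{proof}
For real $y$ and $v_\pm=(1,\pm y)^T$, put
\[
f_C(y)=\frac12\log\frac{v_+^TCv_+}{v_-^TCv_-}=\artanh\frac{2yC_{12}}{C_{11}+y^2C_{22}}.
\]
Then $|f_C-f_{C'}|\le\Delta(C,C')$ and $\max_yf_C(y)=|\zeta(C)|$. This proves the claim if $C_{12}C'_{12}\ge0$. Otherwise some convex combination $C''$ of $C$ and $C'$ is diagonal. Diagonalizing $C$ and $C'$ simultaneously shows that $\Delta(C,C'')+\Delta(C'',C')=\Delta(C,C')$, and we apply the first case twice.
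\end{proof}

We regard linear combinations of the variables as a Euclidean space with $\|e\|^2=\Var(e)$. We write $\|e\|_n^2$ for the sample mean of $e^2$, and $\mathsf P_B$ for projection onto the span of $X_B$. For a fixed pair $(a,b)$, let $\cR_B$ be the plane spanned by $X_a-\mathsf P_BX_a$ and $X_b-\mathsf P_BX_b$. Let $Z_B$ be the $n\times2$ matrix of sample values of these two residuals. It is independent of the data columns in $B$, and $W_B=Z_B^T(I-\Pi)Z_B$, where $\Pi$ projects onto those columns.

Let $\mu_B^+\ge\mu_B^-$ be the extreme values of $\|e\|_n^2$ on the unit circle of $\cR_B$, and put
\[
\Delta_B=\Delta(C_B,Z_B^TZ_B)=\tfrac12\log(\mu_B^+/\mu_B^-),\qquad G_B=\tfrac12\log(\det Z_B^TZ_B/\det W_B).
\]
Lemma~\ref{lem:facts} gives the joint law of $\Delta_B$ and $G_B$. By Lemma~\ref{lem:lip} and \eqref{eq:det},
\begin{equation}\label{eq:key}
|\hz_{ab}(B)-z_{ab}(B)|\le\Delta_B+G_B.
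\end{equation}

The next lemma shows that there are few essentially different planes $\cR_B$. It iterates the counting argument of \citet[Lemma 3]{luo2014}.

\begin{lemma}\label{lem:core}
Let the covariance matrix have eigenvalues in $[1/K,K]$, and let $m\ge0$ and $0<\eta<1$. There is a family $\cF$ of at most $(1+2mK^2/\eta^2)^m$ sets, each of size at most $m$, with the following property. Every $B$ with $|B|\le m$ contains a set $A\in\cF$, called its core, such that
\begin{equation}\label{eq:core}
\|\mathsf P_Be\|\le\eta\|e\|\qquad\text{for all }e\in\cR_A.
\end{equation}
The same holds with a single node $a$ in place of the pair, $\cR_A$ being then a line.
\end{lemma}

\begin{proof}
Assume $m\ge1$. Given $A$, take an orthonormal basis $(e_i)$ of $\cR_A$. Call a node $c$ outside the pair active for $A$ if $\sum_i\Cov(e_i,X_c)^2>\eta^2/(mK)$. Nodes of $A$ are not active. Every unit $e$ satisfies $\sum_c\Cov(e,X_c)^2\le K$, so at most $2mK^2/\eta^2$ nodes are active. Let $\cF$ consist of the sets built from $\emptyset$ by at most $m$ successive additions of an active node. Given $B$, add active nodes of $B$ until none remains. For the resulting $A$ and any unit $e\in\cR_A$, we have $\|\mathsf P_Be\|^2\le K\sum_{c\in B}\Cov(e,X_c)^2\le\eta^2$.
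\end{proof}

We say that a subspace has \emph{distortion} at most $\delta$ if $|\|y\|_n^2-\|y\|^2|\le\delta\|y\|^2$ on it.

\begin{lemma}\label{lem:pert}
If $A\subseteq B$ satisfy \eqref{eq:core} and $\cR_A+\cR_B$ has distortion at most $\delta$, then $|\mu_A^\pm-\mu_B^\pm|\le4\delta\eta$.
\end{lemma}

\begin{proof}
The map $e\mapsto f=(e-\mathsf P_Be)/\|e-\mathsf P_Be\|$ is a bijection between the unit circles of $\cR_A$ and $\cR_B$, and $\|f-e\|\le2\eta$. Since $f-e$ and $f+e$ are orthogonal, their sample inner product $\|f\|_n^2-\|e\|_n^2$ is at most $\delta\|f-e\|\|f+e\|\le4\delta\eta$ in absolute value.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:dev}}
\begin{proof}
Condition on the data columns in $S$, and project the other columns onto their orthogonal complement. This produces $\nu=n-|S|$ independent draws from the centred conditional law given $X_S$, whose covariance matrix again has eigenvalues in $[1/K,K]$. We use the notation above for this sample. It suffices to consider $B$ disjoint from $S$. Put $u=w(t)$, and note that $n-\nu\le k=O(n/\log p)$.

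We first show that
\begin{equation}\label{eq:maxD}
P\Big(\max_{|B|\le k}\Delta_B>u\Big)\le p^{-t+o(1)}.
\end{equation}
Apply Lemma~\ref{lem:core} with $m=k$ and $\eta=1/\log p$. By Assumption~\ref{a2}, $|\cF|=p^{o(1)}$. Fix $t'\in(0,t)$. Outside an event of probability $p^{-t'+o(1)}$, three statements hold.
\begin{enumerate}
\item[(i)] $\Delta_A\le w(t')$ for all $A\in\cF$, by Lemma~\ref{lem:facts}(a).
\item[(ii)] $\mu_A^+\ge c$ for all $A\in\cF$, where $c>0$ is a small constant. Indeed $P(\chi^2_\nu\le c\nu)\le(ec)^{\nu/2}$ and $\log p=O(\nu)$.
\item[(iii)] The span of any $k+2$ variables has distortion $O(\sqrt{(k+1)\lambda})$, by Lemma~\ref{lem:facts}(c) with $x=(k+2+t)\log p$.
\end{enumerate}
By (i) and (ii), the numbers $\mu_A^-$ are bounded away from zero. If $A$ is the core of $B$, Lemma~\ref{lem:pert} now gives
\[
\Delta_B\le\Delta_A+O\big(\sqrt{(k+1)\lambda}/\log p\big)\le w(t')+o(\sqrt\lambda),
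\]
which is eventually less than $u$ by \eqref{eq:w}. As $t'<t$ was arbitrary, \eqref{eq:maxD} follows.

Next fix $B$ with $|B|=j\le k$, and put $\theta=(1-1/\log p)(\nu-k-1)$. By Lemma~\ref{lem:facts}, $\Delta_B$ and $G_B$ are independent, with
\[
\E\,e^{\theta G_B}\le(\log p)^j,\qquad \E(\cosh\Delta_B)^\theta\le\log p.
\]
If $\Delta_B\le u$, then $e^{\Delta_B-u}\le\cosh\Delta_B/\cosh u$, because $\log\cosh$ is 1-Lipschitz. Markov's inequality for $e^{\theta G_B}$ therefore gives
\begin{align*}
P(\Delta_B\le u,\ \Delta_B+G_B\ge u+j\lambda)
&\le(\log p)^je^{-\theta j\lambda}\,\E\big[e^{\theta(\Delta_B-u)};\Delta_B\le u\big]\\
&\le(\log p)^{j+1}e^{-\theta\lambda(j+t)}.
\end{align*}
Now $\theta\lambda=\log p-O(1)$, and there are at most $p^j$ sets of size $j$. The sum of these bounds over all $B$ is thus at most $(C\log p)^{k+1}p^{-t}=p^{-t+o(1)}$ for a constant $C$. Together with \eqref{eq:key} and \eqref{eq:maxD}, this proves the theorem.
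\end{proof}

The graph enters the upper bounds through the following lemma.

\begin{lemma}\label{lem:sep}
If $B\supseteq S_{ab}$, then $|z_{ab}(B)|\ge\artanh|\rho_{ab}|$, and $z_{ab}(B)=0$ when $(a,b)\notin\cE$.
\end{lemma}

\begin{proof}
Let $J=\{a,b\}$ and let $O$ be the set of nodes outside $B\cup J$. Then $C_B^{-1}=\Theta_{JJ}-\Theta_{JO}\Theta_{OO}^{-1}\Theta_{OJ}$. No connected component of the graph on $O$ is adjacent to both $a$ and $b$, so the subtracted matrix is diagonal and nonnegative. Hence $C_B^{-1}$ has off-diagonal entry $\Theta_{ab}$, and its diagonal entries are at most $\Theta_{aa}$ and $\Theta_{bb}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:sure}}
\begin{proof}
Taking $A=S_{ab}$ in \eqref{eq:T} and using Lemma~\ref{lem:sep}, we get
\[
T_{ab}\ge\artanh|\rho_{ab}|-k_{ab}\lambda-D_{ab}(S_{ab}).
\]
The first claim follows from Theorem~\ref{thm:dev}. By Mader's theorem \citep[Theorem 1.4.3]{diestel2017}, a graph of average degree at least $4(k+1)$ has a $(k+2)$-connected subgraph. Two nodes of such a subgraph would have $k_{ab}\ge k+1$. Hence
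\begin{equation}\label{eq:edges}
|\cE|\le2(k+1)p=p^{1+o(1)},
\end{equation}
and a union bound gives the second claim.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:size}}
\begin{proof}
For a non-edge, taking $B=S_{ab}$ in \eqref{eq:T} gives
\begin{equation}\label{eq:null}
T_{ab}\le k\lambda+D_{ab}(S_{ab}).
\end{equation}

Suppose first that $(k+1)\log n=o(\log p)$. Apply Lemma~\ref{lem:core} to the single node $a$, with $m=k+1$ and $\eta=n^{-1/2}$. The union $N_a$ of the sets in $\cF$ has size $p^{o(1)}$. Let $b\notin N_a$ and $|B|\le k$. The core $A$ of $B\cup\{b\}$ is then a subset of $B$, so
\[
\Var(X_a\mid X_B,X_b)\ge(1-\eta^2)\Var(X_a\mid X_A)\ge(1-\eta^2)\Var(X_a\mid X_B).
\]
This says that $|z_{ab}(B)|\le\artanh\eta=o(\sqrt\lambda)$. Taking the empty set in the minimum in \eqref{eq:T}, we obtain
\begin{equation}\label{eq:far}
T_{ab}\le\max_{|A|\le k}\{|\hz_{ab}(A)|-\lambda|A|\}\le D_{ab}(\emptyset)+o(\sqrt\lambda),\qquad b\notin N_a.
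\end{equation}
By Theorem~\ref{thm:dev}, each such pair exceeds $w(s)$ with probability at most $p^{-s+o(1)}$. This proves both claims for $s\le1$. For $s>1$, there remain $p^{1+o(1)}$ non-edges with $b\in N_a$. By \eqref{eq:null}, each exceeds $k\lambda+w(s-1)$ with probability at most $p^{1-s+o(1)}$, as required.

By Assumption~\ref{a2}, the case just treated includes $n\le(\log p)^4$. If $n>(\log p)^4$, then $k\lambda=o(\sqrt\lambda)$, because $k\le\log p$. In that case \eqref{eq:null} shows that every non-edge exceeds $w(s)$ with probability at most $p^{-s+o(1)}$.
\end{proof}

We turn to the lower bound. Write $\ell=\log p$, and put
\[
h=2\sqrt{\ell\log((k+1)\ell)},\qquad\lambda'=\lambda-3h/n.
\]
The next three lemmas use only $(k+1)\lambda=O(1)$ and $\log(k+1)=o(\ell)$, which imply $h=o(\ell)$.

\begin{lemma}\label{lem:lr}
Fix $x>0$ and let $L=dP/dQ$. Suppose that under $P$, $\log L$ is distributed as
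\begin{equation}\label{eq:llr}
nI+\frac r2\sum_{i=1}^n(\xi_i^2-\xi_i'^2),\qquad I=-\tfrac12\log(1-r^2)\le x\lambda,
\end{equation}
with independent standard normal $\xi_i,\xi_i'$. Put $\Lambda=e^{nI+h}$ and $\tau=((k+1)\ell)^{-1/x}$. For large $p$:
\begin{enumerate}
\item[(a)] $P(F)\le\Lambda\,Q(F)+\tau$ for every event $F$.
\item[(b)] Let $L_1,\dots,L_m$ each have the law of $L$ under $Q$, and be conditionally i.i.d.\ with mean one given some $\sigma$-field. Then $\frac12\E|m^{-1}\sum_iL_i-1|\le\tau+\sqrt{\Lambda/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\theta\le1$, convexity gives $\E_Pe^{\theta(\log L-nI)}=(1-\theta^2r^2)^{-n/2}\le e^{\theta^2nI}$. Taking $\theta=h/(2x\ell)$ yields $P(L>\Lambda)\le\tau$, and (a) follows. For (b), split each $L_i$ according to whether $L_i\le\Lambda$, and centre both parts at their conditional means. The average of the bounded parts has second moment at most $\Lambda/m$. The average of the other parts has absolute mean at most $2\E_Q[L;L>\Lambda]\le2\tau$.
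\end{proof}

A \emph{block} consists of a pair $(a,b)$ and $k$ further nodes $c_1,\dots,c_k$. Let $X_c=(X_{c_1},\dots,X_{c_k})^T$, $U=(X_a+X_b)/\sqrt2$ and $V=(X_a-X_b)/\sqrt2$. For real $z$, $v>0$ and a $2\times k$ matrix $M$, let $[z,v,M]$ denote the law under which
\[
X_c\sim N(0,I),\qquad (U,V)^T\mid X_c\sim N\big(MX_c,\ \mathrm{diag}(ve^z,ve^{-z})\big).
\]
Under this law $\rho_{ab}=\tanh z$. The \emph{tilt} of $[z,v,M]$ by $\delta$ is $[z+\delta,v\cosh\delta,M]$.

\begin{lemma}\label{lem:tilt}
Let $P$ be the law of $n$ draws from a block, and $Q$ the law of $n$ draws from its tilt by $\pm w(x)$. Then \eqref{eq:llr} holds with $nI=x\ell$.
\end{lemma}

\begin{proof}
A tilt by $\delta$ multiplies the two conditional variances by $e^{\pm\delta}\cosh\delta$. Under $P$, the log likelihood ratio of one draw is therefore $\log\cosh\delta+\frac12(\xi^2-\xi'^2)\tanh\delta$. Finally, $\log\cosh\delta=-\frac12\log(1-\tanh^2\delta)$ and $\log\cosh w(x)=x\lambda$.
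\end{proof}

The last lemma shows that $k$ regressors can be hidden among the irrelevant variables.

\begin{lemma}\label{lem:hide}
Let $\mathbf x_c\sim N(0,I_n)$ be at least $p/2$ independent vectors, and choose $k$ disjoint groups of at least $p/(4k)$ indices each. Let $\mathbf y_0\sim N(0,\sigma^2I_n)$, and let $c_j$ be uniform on group $j$, all independently. Put
\[
\mathbf y_j=\mathbf y_{j-1}+\beta_j\mathbf x_{c_j},\qquad\beta_j=\sigma e^{(j-1)\lambda'}\sqrt{e^{2\lambda'}-1}.
\]
The joint law of $\mathbf y_k$ and the $\mathbf x_c$ is within $o(1)$, in total variation, of the law under which $\mathbf y_k\sim N(0,\sigma^2e^{2k\lambda'}I_n)$ is independent of the $\mathbf x_c$.
\end{lemma}

\begin{proof}
Suppose that $\mathbf y_{j-1}\sim N(0,\sigma^2e^{2(j-1)\lambda'}I_n)$ were independent of all the $\mathbf x_c$. Then $\mathbf y_j$ would have variance $\sigma^2e^{2j\lambda'}$, and squared correlation $r^2=1-e^{-2\lambda'}$ with $\mathbf x_{c_j}$.

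Let $L(\mathbf x,\mathbf y)$ be the likelihood ratio of such a correlated pair against an independent pair with the same marginals. For one coordinate, with $2\times2$ correlation matrix $R$, its logarithm is distributed as $\lambda'+\frac12\xi^T(R-I)\xi$ with $\xi\sim N(0,I_2)$. The eigenvalues of $R-I$ are $\pm r$, so \eqref{eq:llr} holds with $I=\lambda'$ and $x=1$.

The density of $(\mathbf y_j,(\mathbf x_c))$ with respect to the independent law is the average of $L(\mathbf x_c,\mathbf y_j)$ over group $j$. Apply Lemma~\ref{lem:lr}(b), conditioning on $\mathbf y_j$. Here $\Lambda=pe^{-2h}$ and the group has at least $pe^{-h}$ members, so the total variation distance is at most $((k+1)\ell)^{-1}+e^{-h/2}$. Each step is a Markov kernel, so the $k$ errors add, and their sum tends to zero.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The class $\cM_0(k)$ is closed under relabelling of the nodes. We may apply $\hE$ after a uniformly random relabelling and then undo it, since this replaces each risk by an average of risks over the class. So we assume that $\hE$ is equivariant under relabelling.

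\emph{The models.} Fix $s_1\in(s_0,s)$. If $s_1>1$ and $k\lambda'+w(s_1-1)>w(s_1)$, put $u=k\lambda'+w(s_1-1)$ and call this Case II. Otherwise put $u=w(s_1)$ and call this Case I. Define
\[
Q_1=[u,1,0],\qquad Q_2=[u+k\lambda',e^{-k\lambda'},M_V],\qquad Q_{1/2}=[u-k\lambda',e^{-k\lambda'},M_U].
\]
Here $M_V$ adds $\sum_j\beta_jX_{c_j}$ to $V$, with $\beta_j$ from Lemma~\ref{lem:hide} and $\sigma^2$ the conditional variance of $V$. The matrix $M_U$ does the same for $U$. Under all three laws, $U$ and $V$ are independent with variances $e^u$ and $e^{-u}$.

Let $Q_3$ be the tilt of $Q_2$ by $w(t)$. Let $Q_0$ be the tilt of $Q_1$ by $-w(s_1)$ in Case I, and the tilt of $Q_{1/2}$ by $-w(s_1-1)$ in Case II. Under $Q_0$ the pair is a non-edge. Under $Q_3$,
\begin{equation}\label{eq:strength}
\artanh\rho_{ab}=u+k\lambda'+w(t).
\end{equation}
By Assumption~\ref{a2},
\[
\frac{k^2(\lambda-\lambda')^2}{\lambda}=36\,k\lambda\cdot\frac{k\log((k+1)\ell)}{\ell}\to0.
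\]
So \eqref{eq:strength} equals $\psi(s_1,t)-o(\sqrt\lambda)$, which eventually exceeds $\psi(s_0,t)$ by \eqref{eq:w}. The pair therefore lies in $\cE_\rho$. The rest of the proof uses only $(k+1)\lambda=O(1)$ and $\log(k+1)=o(\ell)$.

Divide the nodes into three independent parts.
\begin{itemize}
\item There are $m$ independent \emph{target} blocks with pairs $(a_i,b_i)$. We take $m=1$ for part (a) and $m=\lceil p^{(1+t)/2}\rceil$ for part (b).
\item In Case I there are $\lfloor p/4\rfloor$ independent \emph{decoy} nodes of variance $\cosh u$, and $\cD$ is the set of all pairs among these nodes and $a_1,b_1$. In Case II there are $\lfloor p/(4k+8)\rfloor$ independent decoy blocks with law $Q_0$, and $\cD$ consists of their pairs and $(a_1,b_1)$.
\item The remaining nodes, at least $p/2$ of them, form a \emph{reservoir} of independent standard normal variables.
\end{itemize}
Let $P_j$ be the law of the data when the first target follows $Q_j$ and the other targets follow $Q_3$. In every block $|z|$, $|\log v|$ and $\|M\|$ are bounded, because $(k+1)\lambda=O(1)$. The covariance matrices and their inverses are therefore bounded, and all these models lie in $\cM_0(k)$ for a suitable $K_0$.

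\emph{From $P_0$ to $P_2$.} For part (a), let $F=\{(a_1,b_1)\in\hE\}$. For part (b), let
\[
F=\{(a_1,b_1)\in\hE,\ |\hE\cap\cD|\le2p^{2-s}\}.
\]
Under $P_0$ the pairs in $\cD$ are non-edges, and the relabellings that preserve $P_0$ and $\cD$ act transitively on $\cD$. In both parts it follows that $P_0(F)\le2p^{2-s}/|\cD|$. This is $p^{-s+o(1)}$ in Case I and $p^{1-s+o(1)}$ in Case II. Since $s_1<s$, Lemmas~\ref{lem:lr}(a) and \ref{lem:tilt} give $P_1(F)\to0$ in Case I, and $P_{1/2}(F)\to0$ in Case II.

By equivariance, $P_2(F)$ is unchanged if the nodes $c_1,\dots,c_k$ of the first target are exchanged with any $k$ reservoir nodes. Choose these at random as in Lemma~\ref{lem:hide}. Applied to the sample vector of $V$, that lemma shows that the resulting mixture is within $o(1)$ of $P_1$ in total variation. Hence $P_2(F)-P_1(F)\to0$. The same argument for $U$ gives $P_{1/2}(F)-P_1(F)\to0$. In both cases,
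\begin{equation}\label{eq:P2}
P_2(F)\to0.
\end{equation}

\emph{From $P_2$ to $P_3$.} For part (b), let $F'$ be the event that $\hE$ contains all $m$ target pairs and at most $p^{2-s}$ pairs that are non-edges under $P_3$. Then $F'\subseteq F$, as $s\le2$, and it suffices to show that $P_3(F')\to0$. If $t=0$, then $P_3=P_2$, and \eqref{eq:P2} proves both parts. So let $t>0$.

For part (a), Lemmas~\ref{lem:lr}(a) and \ref{lem:tilt} give
\[
1-o(1)=P_2(F^c)\le p^te^hP_3(F^c)+o(1),
\]
which is the claim.

For part (b), let $P_2^{(i)}$ be the law under which target $i$ follows $Q_2$ and the other targets follow $Q_3$. By symmetry and \eqref{eq:P2}, $P_2^{(i)}(F')=P_2(F')\to0$. Under $P_3$ the ratios $dP_2^{(i)}/dP_3$ are i.i.d., and $p^te^h/m\to0$. By Lemmas~\ref{lem:lr}(b) and \ref{lem:tilt}, the mixture $m^{-1}\sum_iP_2^{(i)}$ is within $o(1)$ of $P_3$ in total variation. Hence $P_3(F')\to0$.
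\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:fast}}
\begin{proof}
The statistic $T'_{ab}$ is at most the middle expression in \eqref{eq:far}, so the bounds of Theorem~\ref{thm:size} hold for it.

Put $g=w(t+3)\asymp\sqrt\lambda$. By Lemmas~\ref{lem:facts}(a) and \ref{lem:lip}, outside an event of probability $p^{-t-1+o(1)}$ all pairs satisfy $|\hz_{ab}(\emptyset)-z_{ab}(\emptyset)|\le g$. Then $\widehat{\mathcal G}$ contains every pair with $|z_{ab}(\emptyset)|>3g$, and only pairs with $|z_{ab}(\emptyset)|>g$. Since $\sum_b\Sigma_{ab}^2\le K$, its degrees are at most $K/\tanh^2g\le Kn$. Attached sets can be grown one node at a time, so each pair has at most $(1+(k+2)Kn)^k=p^{o(1)}$ of them. As $n=p^{o(1)}$, the operation count follows.

Now fix an edge and write $S=S_{ab}$. Let $A$ be the set of nodes of $S$ that are joined to $a$ or $b$, inside $S\cup\{a,b\}$, by a path of pairs with $|z(\emptyset)|>3g$. This set is nonrandom, and it is attached on the event above. All correlations between $A\cup\{a,b\}$ and $S\setminus A$ are at most $3g$ in absolute value. A unit $e\in\cR_A$ is a combination of at most $k+2$ variables whose squared coefficients sum to at most $K$. Hence
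\[
\|\mathsf P_Se\|^2\le K\sum_{c\in S\setminus A}\Cov(e,X_c)^2\le9k(k+2)K^2g^2=o(\sqrt\lambda).
\]
So $\Delta(C_A,C_S)=o(\sqrt\lambda)$, and Lemmas~\ref{lem:lip} and \ref{lem:sep} give
\[
T'_{ab}\ge\artanh|\rho_{ab}|-k_{ab}\lambda-D_{ab}(A)-o(\sqrt\lambda).
\]
Theorem~\ref{thm:dev} and \eqref{eq:edges} complete the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:n}}
\begin{proof}
Let $n_*$ be $\nscr$ or $\nsel$, with corresponding $\lambda_*$ and $w_*$. Observations can be discarded, so it suffices to take $n=\lceil(1+\varepsilon)n_*\rceil$ for the upper bounds and $n=\lfloor(1-\varepsilon)n_*\rfloor$ for the lower bounds. Since $(k+1)\lambda_*\le k\lambda_*+w_*(1)\le\artanh\rho$, we have $(k+1)\lambda=O(1)$. Note also that $w_*(x)=w(xn/n_*)$.

\emph{Setting (A).} For the upper bounds, $\artanh\rho$ is at least $\psi(1,1+\varepsilon)$ in part (a), and at least $\psi(2+\varepsilon,1+\varepsilon)$ in part (b). Apply Theorems~\ref{thm:sure} and \ref{thm:size}, with \eqref{eq:edges} and Markov's inequality. For the lower bounds, apply Theorem~\ref{thm:lower}(b) with $t=1-\varepsilon$. Take $(s_0,s)=(1-\varepsilon,1-\varepsilon/2)$ in part (a), and $(s_0,s)=(2-\varepsilon,2)$ in part (b).

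\emph{Setting (B), lower bounds.} Use the construction of Theorem~\ref{thm:lower} with these same exponents and with $k-1$ in place of $k$. The degrees are then at most $k$. Since $k\to\infty$ and $\lambda'\sim\lambda$, eventually $(k-1)\lambda'\ge(1-\varepsilon)k\lambda\ge k\lambda_*$. So \eqref{eq:strength} is at least $\artanh\rho$, and the rest of that proof applies unchanged.

\emph{Setting (B), upper bounds.} Put $\alpha=\varepsilon/4$. For each pair, let $H$ minimize
\begin{equation}\label{eq:ebic}
\tfrac12\log\det W_B+(1+\alpha)\lambda|B|\qquad\text{over }|B|\le4k.
\end{equation}
We will threshold $|\hz_{ab}(H)|$. Let the subscript $\bullet$ denote conditioning on all the other variables, and put
\[
g_B=\tfrac12\log\frac{\det C_B}{\det C_\bullet}\ge0,\qquad
F_B=g_B+\tfrac12\log\frac{\mu_B^+\mu_B^-}{\mu_\bullet^+\mu_\bullet^-}.
\]
Up to a term that does not depend on $B$, the criterion \eqref{eq:ebic} equals $F_B-G_B+(1+\alpha)\lambda|B|$.

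Apply Lemma~\ref{lem:core} with $m=4k$ and $\eta=1/n$, so that $\log|\cF|=O(k\log n)=o(k\log p)$. Write $A_B$ for the core of $B$, and note that $g_{A_B}-g_B=O(n^{-2})$. We claim that with probability $1-O(p^{-3})$, uniformly over $|B|\le4k$,
\begin{align}
|F_B-g_B|+|\Delta_B-\Delta_\bullet|&=o(g_B+k\lambda),\label{eq:c1}\\
G_B&\le|B\setminus A_B|\,\lambda+o(k\lambda).\label{eq:c2}
\end{align}

For \eqref{eq:c1}, use Lemma~\ref{lem:facts}(c) with $r\le4$ and $x=\log|\cF|+3\log p=o(k\log p)$. All the spaces $\cR_A+\cR_\bullet$ with $A\in\cF$ then have distortion $o(\sqrt{k\lambda})=o(1)$. For $A$ and the set of all other variables, \eqref{eq:core} holds with $\eta^2=1-e^{-2g_A}\le2g_A$. By Lemma~\ref{lem:pert},
\[
|\mu_A^\pm-\mu_\bullet^\pm|=o(\sqrt{k\lambda g_A})=o(g_A+k\lambda),
\]
and all these eigenvalues are $1+o(1)$. Also, by Lemma~\ref{lem:facts}(c), the span of any $4k+2$ variables has distortion $O(1)$. Lemma~\ref{lem:pert} therefore gives $|\mu_B^\pm-\mu_{A_B}^\pm|=O(1/n)=o(k\lambda)$, and \eqref{eq:c1} follows.

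For \eqref{eq:c2}, Lemma~\ref{lem:facts}(b) gives $P(G_B>y)\le(\log p)^{4k}e^{-\theta y}$, with $\theta=(1-1/\log p)(n-4k-1)\sim n$. At most $|\cF|p^j$ sets have $|B\setminus A_B|=j$, and a union bound proves the claim.

We now compare $H$ with three competitors in \eqref{eq:ebic}. The first is the set of other neighbours of $a$ and $b$, which has at most $2k$ members and has $F_B=0$. It gives
\begin{equation}\label{eq:c3}
F_H-G_H+(1+\alpha)\lambda|H|\le2(1+\alpha)k\lambda.
\end{equation}
By \eqref{eq:c1} and \eqref{eq:c2}, $g_H=O(k\lambda)$.

The second competitor is $A_H$. With $j=|H\setminus A_H|$, it gives
\[
(1+\alpha)j\lambda\le G_H+o(k\lambda)\le j\lambda+o(k\lambda).
\]
Thus $j=o(k)$ and $G_H=o(k\lambda)$. Then \eqref{eq:c3} shows that $|H|\le(2+o(1))k$.

The third competitor is $H'=H\cup S_{ab}$, which now has at most $4k$ members. It gives $g_H-g_{H'}\le(1+\alpha+o(1))k\lambda$. By \eqref{eq:det}, \eqref{eq:key}, \eqref{eq:c1} and Lemma~\ref{lem:lip}, with probability tending to one all pairs satisfy
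\begin{equation}\label{eq:c4}
|\hz_{ab}(H)-z_{ab}(H)|\le\Delta_\bullet+o(k\lambda),\qquad|z_{ab}(H)-z_{ab}(H')|\le(1+\alpha+o(1))k\lambda.
\end{equation}

Next we show that $z_{ab}(H)$ is negligible for most pairs. Join two nodes if their correlation is at least $n^{-3}$ in absolute value. Call a pair \emph{far} if its distance in this graph exceeds $q=\lceil2K^2\log n\rceil$. The degrees are at most $Kn^6$, so all but $pe^{O((\log n)^2)}=p^{1+o(1)}$ pairs are far.

Let $R$ be the correlation matrix of a far pair together with at most $4k$ other nodes, and write $R^{-1}=K^{-1}\sum_{i\ge0}(I-R/K)^i$. The terms with $i>q$ contribute at most $Kn^{-2}$ in norm. Deleting the entries of $R$ smaller than $n^{-3}$ in absolute value changes $R$ by at most $n^{-2}$ in norm. It changes the remaining sum by $O(q^2n^{-2})$, and makes the $(a,b)$ entry of that sum zero. The diagonal entries of $R^{-1}$ are at least one, so $|z_{ab}(H)|\le1/n=o(k\lambda)$ for every far pair.

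Combining this with \eqref{eq:c4} and Lemma~\ref{lem:sep}, we obtain
\begin{align*}
|\hz_{ab}(H)|&\le\Delta_\bullet+o(k\lambda)&&\text{for far pairs},\\
|\hz_{ab}(H)|&\le\Delta_\bullet+(1+\alpha+o(1))k\lambda&&\text{for non-edges},\\
|\hz_{ab}(H)|&\ge\artanh|\rho_{ab}|-\Delta_\bullet-(1+\alpha+o(1))k\lambda&&\text{for edges}.
\end{align*}
For each pair, $P(\Delta_\bullet\ge w(x))=p^{-x+o(1)}$ by Lemma~\ref{lem:facts}(a).

For part (a), use the threshold $w(1)+2\alpha k\lambda$. With probability tending to one, it admits at most $p^{1+o(1)}$ pairs. For part (b), use $\gamma(2+\varepsilon)+2\alpha k\lambda$. With probability tending to one, it admits no non-edge. In both parts $k\lambda_*\ge(1+4\alpha)k\lambda$, so $\artanh\rho$ exceeds the threshold by at least $(1+2\alpha)k\lambda+w(1+\varepsilon)$. An edge of $\cE_\rho$ is therefore missed only if its $\Delta_\bullet$ exceeds $w(1+\varepsilon)$. There are at most $kp=p^{1+o(1)}$ edges, so with probability tending to one none is missed.
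\end{proof}

\end{document}
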